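# A Multidimensional Generalized Central Limit Theorem for Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Lee and Vempala proposed that the central limit theorem for convex bodies remains true for directions drawn from any isotropic log-concave density. They showed that this statement, the KLS conjecture and a third moment bound are equivalent in the worst case, up to small polynomial factors. Using the recent proof of the KLS conjecture, we give a two-sided estimate for each individual pair of densities and for many directions at once. Let $p,q$ be isotropic log-concave on $\mathbb R^n$, and let $E$ be spanned by $k$ independent samples from $p$. The expected squared Hellinger distance between the marginal of $q$ on $E$ and the Gaussian is determined by two third moments, up to universal factors and an additive $O(k^2/n^2+k^4/n^3)$. Its worst-case order is $\min\{1,k/n+k^3/n^2\}$, and $\min\{1,k^2/n^2+k^4/n^3\}$ for even $q$. Thus the generalized CLT holds for $k=o(n^{2/3})$, and for $k=o(n^{3/4})$ when $q$ is even. Both ranges are optimal for every $p$.

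## 1 Introduction

A high-dimensional convex body in isotropic position looks Gaussian from almost every direction. Klartag [11, 12] proved this for all isotropic log-concave densities, that is, densities $e^{-f}$ with $f$ convex, mean zero and identity covariance. His theorem also covers uniformly random subspaces of dimension up to a small power of $n$. For one uniformly random direction, the optimal rate in Kolmogorov distance is now known to be $1/n$ [13], improving a bound based on work of Bobkov, Chistyakov and Götze [4]. Reeves [20] treats Gaussian projections of more general distributions. All of these results draw the directions from a rotation-invariant law.

Jiang, Lee and Vempala [10] asked whether any isotropic log-concave law would do. Let $X\sim p$ and $Y\sim q$ be independent isotropic log-concave vectors in $\mathbb R^n$, and let $G\sim\mathcal N(0,n)$. Their *generalized CLT* conjecture is the Wasserstein bound $W_2(\langle X,Y\rangle,G)=O(1)$. Their main theorem ties it to the KLS constant $\psi_n$, the largest inverse Cheeger constant of an isotropic log-concave density on $\mathbb R^n$.

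**Theorem 1** ([10]). *Fix $\epsilon\in(0,1/2)$ and $\delta>0$. If $W_2(\langle X,Y\rangle,G)=O(n^{1/2-\epsilon})$ for all $p=q$, then $\psi_n=O(n^{1/4-\epsilon/2+\delta})$. If $\psi_n=O(n^{1/4-\epsilon/2})$, then $W_2(\langle X,Y\rangle,G)=O(n^{1/2-\epsilon+\delta})$ for all $p,q$.*

The proof passes through the third moment $\mathbb E\langle X,Y\rangle^3$. As its authors note, the equivalence compares worst cases and does not hold density by density.

Both conjectures have since been settled in preprints. T. Liu [17] deduced $W_2(\langle X,Y\rangle,G)^2\le20$, with an extension to bilinear forms, from estimates of Letwin [16]. Bizeul, Klartag and Lehec, building on a criterion of Song and Zhang, proved the KLS conjecture in the following form; see also [2].

**Theorem 2** ([3, Theorem 1.1]). *There is a universal $C$ such that every log-concave vector $W$ and every locally Lipschitz $f$ with $\mathbb Ef(W)^2<\infty$ satisfy*
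$$\operatorname{Var}f(W)\le C\,\|\operatorname{Cov}W\|_{\rm op}\,\mathbb E|\nabla f(W)|^2 .$$

Liu's bound concerns one direction, averages over that direction before measuring the distance, and gives the same rate for all pairs $p,q$. We fix $k$ sampled directions and ask how close the joint marginal is to Gaussian for a given pair.

**Definition 3.** The *third moment* of $p,q$ is $\tau(p,q)=\mathbb E\langle X,Y\rangle^3$. The *Hellinger distance* between densities is $d_H(f,g)=\big(\int(\sqrt f-\sqrt g)^2\big)^{1/2}$. For a subspace $E$, we write $q_E$ for the marginal of $q$ on $E$ and $\gamma_E$ for the standard Gaussian on $E$.

One always has $\tau(q,q)\ge0$ and $|\tau(p,q)|=O(n)$ (see Lemma 10). Our main result is that these two numbers govern the generalized CLT.

**Theorem 4** (Generalized CLT and third moments). *Let $p,q$ be isotropic log-concave densities on $\mathbb R^n$ and let $1\le k\le n$. Let $E$ be the span of independent vectors $X_1,\dots,X_k\sim p$, and put*
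$$\Delta=\frac{k\,\tau(p,q)^2+k(k-1)(k-2)\,\tau(q,q)}{n^3}.$$
*Then, for universal constants $c,C>0$,*
$$c\min\{1,\Delta\}\ \le\ \mathbb E\,d_H(q_E,\gamma_E)^2\ \le\ C\Big(\Delta+\frac{k^2}{n^2}+\frac{k^4}{n^3}\Big).$$
*The upper bound also holds with $d_{\rm TV}$ or $\min\{1,W_2\}$ in place of $d_H$.*

This determines the optimal rates and the optimal range of dimensions.

**Corollary 5.** *In the setting of Theorem 4:*

1. *We have $\mathbb E\,d_H(q_E,\gamma_E)^2\le C\min\{1,k/n+k^3/n^2\}$. This order is attained for all $k,n$ when $p=q$ is a product of centered exponentials.*
2. *If $q$ is even, then $\mathbb E\,d_H(q_E,\gamma_E)^2\le C\min\{1,k^2/n^2+k^4/n^3\}$. This order is attained for all $k,n,p$ when $q$ is uniform on the isotropic cube.*
3. *Along any sequence with $n\to\infty$ and $k=o(n^{3/4})$, we have $d_{\rm TV}(q_E,\gamma_E)\to0$ in probability if and only if $k^3\tau(q,q)=o(n^3)$.*

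The criterion in part 3 does not involve $p$. For the product of exponentials it reads $k=o(n^{2/3})$. The *rate* does depend on $p$: the term $k/n$ in part 1 comes from $\tau(p,q)$, which vanishes for rotation-invariant directions.

For $k=1$, we obtain a pair-by-pair form of the original conjecture.

**Corollary 6.** *For independent isotropic log-concave $X\sim p$ and $Y\sim q$ in $\mathbb R^n$,*
$$c\,\frac{|\tau(p,q)|}{n}\le W_2(\langle X,Y\rangle,G)\le C\Big(\frac{|\tau(p,q)|}{n}+\frac1{\sqrt n}\Big).$$

The right side is always $O(1)$, and it is $O(n^{-1/2})$ as soon as one of the two densities is even.

**Remark 7.** Theorem 2 is an input to our argument, and we do not reprove it. Unlike the constant in [17], our constants are not explicit.

The lower bound in Theorem 4 follows by testing against a cubic polynomial (Section 2.4). The upper bound has three steps. (1) We reveal the coordinates of $Y$ in $E$ one at a time, which reduces the problem to one-dimensional marginals of random sections of $q$ (Section 3). (2) We show that finitely many cumulants describe one such step (Lemma 17). A Fourier estimate based on the slicing theorem takes the place of rotation invariance here. (3) We control the first three moments of the sections with a single potential (Section 4.3).

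## 2 Preliminaries

### 2.1 Notation and Definitions

We write $a\lesssim b$ for $a\le Cb$, with $C$ universal. Such constants may also depend on fixed degrees and exponents. Whenever a degree grows with $n$, we display the dependence.

For tensors, $|\cdot|$ is the Frobenius norm and $\operatorname{sym}$ is the average over permutations of the indices. For random tensors, $\|F\|_r=(\mathbb E|F|^r)^{1/r}$. We write $T[R]$ for the contraction of a symmetric tensor $T$ with a tensor $R$ of no larger order, and $T[x^m]=T[x^{\otimes m}]$. The standard Gaussian on $\mathbb R^k$ is $\gamma_k$.

The *cumulants* $\kappa_m(W)$ and *Wick powers* $W^{[m]}$ of a log-concave vector are the symmetric tensors defined, for small $\xi$, by
$$\log\mathbb Ee^{\langle\xi,W\rangle}=\sum_{m\ge1}\frac{\kappa_m(W)[\xi^m]}{m!},\qquad \frac{e^{\langle\xi,W\rangle}}{\mathbb Ee^{\langle\xi,W\rangle}}=\sum_{m\ge0}\frac{W^{[m]}[\xi^m]}{m!}.$$
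If $W$ is centered with covariance $A$, then
$$W^{[1]}=W,\qquad W^{[2]}=W^{\otimes2}-A,\qquad W^{[3]}=W^{\otimes3}-3\operatorname{sym}(A\otimes W)-\kappa_3(W).$$
Note that $\tau(p,q)=\langle\kappa_3(p),\kappa_3(q)\rangle$.

### 2.2 Log-concave functions

Marginals, sections, products and convolutions of log-concave densities are log-concave. An isotropic log-concave variable $Z$ on $\mathbb R$ has density at most $1$ everywhere and at least $c$ on $[-c,c]$, and satisfies $\mathbb P(|Z|>t)\le e^{1-t}$ [19].

**Theorem 8** (Carbery–Wright [5, Theorem 7]). *Let $P$ be a polynomial of degree at most $m$ in a log-concave vector, with values in a Euclidean space. Then $\|P\|_r\le(Cr)^m\|P\|_2$ for $r\ge2$. Consequently $\mathbb P(|P|>t^m\|P\|_2)\le Ce^{-ct}$.*

**Theorem 9** (Slicing theorem, Klartag–Lehec [14]). *An isotropic log-concave density on $\mathbb R^d$ is bounded by $C^d$.*

The cumulant and duality bounds in the next lemma appear in [3] as steps toward Theorem 2. We recover them from that theorem.

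**Lemma 10.** *Let $U$ be isotropic log-concave and let $m\ge1$.*

1. *For every tensor $T$ of order $m$, $\|\langle T,U^{[m]}\rangle\|_2\le C^mm!\,|T|$. For scalar $F$, $|\mathbb EF(U)U^{[m]}|\le C^mm!\,\|F(U)\|_2$.*
2. *For every vector $v$, $|\kappa_m(U)[v]|\le C^mm!\,|v|$.*
3. *If a symmetric matrix $B$ is applied to $l\ge1$ of the indices of $\kappa_m(U)$, the result has norm at most $C^mm!\,(\operatorname{Tr}B^{2l})^{1/2}$.*

*Proof.* We may take $T$ symmetric. The polynomial $\langle T,U^{[m]}\rangle$ has mean zero, and its $i$-th partial derivative is $m\langle T[e_i],U^{[m-1]}\rangle$. Theorem 2 and induction give the first bound, and duality gives the second. Part 2 follows from $\kappa_m(U)[v]=\mathbb E\langle v,U\rangle U^{[m-1]}$.

For part 3, diagonalize $B$, with eigenvalues $\beta_i$. Use $\beta_{i_1}^2\cdots\beta_{i_l}^2\le\frac1l\sum_a\beta_{i_a}^{2l}$ and part 2. ∎

### 2.3 Distance between probability measures

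We have $\frac12d_H^2\le d_{\rm TV}\le d_H$. Write $\chi^2(\pi|f)=\int(\pi-f)^2/f$. If $f$ has Poincaré constant $C_P$, then every density $\pi$ satisfies [18]
$$W_2(\pi,f)^2\le2C_P\,\chi^2(\pi|f).\tag{2.1}$$

**Lemma 11.** *For isotropic log-concave densities $f,g$ on $\mathbb R^k$, we have $\min\{1,W_2(f,g)\}\lesssim d_H(f,g)$.*

*Proof.* We may assume $d_H\le1/2$. Let $\pi=\min\{f,g\}/z$, where $z=1-d_{\rm TV}\ge1/2$. Then
$$\chi^2(\pi|f)=z^{-2}\operatorname{Var}_f\big(\min\{1,g/f\}\big)\le4\int\frac{(f-g)_+^2}{f}\le16\,d_H^2 .$$
The same holds for $\chi^2(\pi|g)$. Apply (2.1), Theorem 2 and the triangle inequality. ∎

Hence the last sentence of Theorem 4 follows from the Hellinger bound.

### 2.4 From Generalized CLT to Third Moments

Here we prove the lower bound in Theorem 4.

**Lemma 12.** *Let $f$ be isotropic log-concave on $\mathbb R^k$. Suppose that $m=3$, or that $m=4$ and $\kappa_3(f)=0$. Then $d_H(f,\gamma_k)\gtrsim\min\{1,|\kappa_m(f)|\}$.*

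*Proof.* Let $T=\kappa_m(f)$, and let $P$ be the contraction of $T$ with the $m$-th Wick polynomial of $\gamma_k$. The cumulants of $f$ and $\gamma_k$ agree below order $m$. So $P-|T|^2$ is the contraction of $T$ with the $m$-th Wick polynomial of $f$. By Cauchy–Schwarz and Lemma 10,
$$|T|^2=\int P\,(f-\gamma_k)\le d_H\cdot\Big(2\int P^2(f+\gamma_k)\Big)^{1/2}\lesssim d_H\cdot(|T|+|T|^2).\qquad∎$$

**Proof of the lower bound in Theorem 4.** Let $\mathbf X$ be the matrix with columns $X_1,\dots,X_k$. Then
$$\Xi:=\sum_{a,b,c\le k}\big\langle\kappa_3(q),X_a\otimes X_b\otimes X_c\big\rangle^2\le\|\mathbf X\|_{\rm op}^6\,|\kappa_3(q_E)|^2 .$$
A term with $a=b=c$ has expectation at least $\tau(p,q)^2$, by Jensen's inequality. A term with distinct indices has expectation $|\kappa_3(q)|^2=\tau(q,q)$. Thus $\mathbb E\Xi\ge n^3\Delta$.

Theorem 8 gives $\mathbb E\Xi^2\lesssim(\mathbb E\Xi)^2$. By the Paley–Zygmund inequality, $\Xi\ge n^3\Delta/2$ with probability at least a universal $c_0>0$.

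For $k\le n$ and $t\ge1$, it is shown in [1] that $\mathbb P(\|\mathbf X\|_{\rm op}>Ct\sqrt n)\le e^{-ct\sqrt n}$. Taking $t$ to be a large constant, we get $|\kappa_3(q_E)|^2\gtrsim\Delta$ with probability at least $c_0/2$. Now apply Lemma 12. ∎

## 3 Localization by Random Hyperplanes

Conditioning on successive random hyperplanes is a discrete relative of Eldan's stochastic localization [7, 15], and is a localization scheme in the sense of Chen and Eldan [6]. We use it with normals drawn from $p$.

### 3.1 The process and its basic properties

Let $Y\sim q$ be independent of $X_1,\dots,X_k$. Let $\theta_1,\dots,\theta_k$ be the Gram–Schmidt orthonormalization of the $X_i$, and put $y_i=\langle\theta_i,Y\rangle$. Given the $X_i$, the vector $(y_1,\dots,y_k)$ has law $q_E$ in these coordinates.

Let $Q_j$ be the orthogonal projection onto $\{\theta_1,\dots,\theta_j\}^\perp$. Define
$$\mathcal F_j=\sigma(X_i,y_i:i\le j),\qquad\mathcal F_j^+=\sigma(\mathcal F_j,X_{j+1}).$$
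Given $\mathcal F_j$, the vector $Q_jY$ almost surely has a log-concave density on the range of $Q_j$. Denote its mean, covariance and third cumulant by $\mu_j$, $A_j$ and $K_j$, and set $D_j=A_j-Q_j$. Further conditioning on $X_{j+1},\dots,X_k$ does not change this law. Initially $\mu_0=0$, $D_0=0$ and $|K_0|^2=\tau(q,q)$.

**Lemma 13.** *Put $W=Q_jY-\mu_j$, $Q=Q_{j+1}$ and $\theta=\theta_{j+1}$. Take Wick powers under the law of $W$ given $\mathcal F_j$. Let $u,B,\Gamma$ be the conditional expectations of $QW$, $Q^{\otimes2}W^{[2]}$, $Q^{\otimes3}W^{[3]}$ given $\mathcal F_{j+1}$. These have mean zero given $\mathcal F_j^+$, and*
$$\begin{aligned}
\mu_{j+1}&=Q\mu_j+u,\\
D_{j+1}&=QD_jQ+B-u^{\otimes2},\\
\operatorname{Tr}D_{j+1}&=\operatorname{Tr}D_j+\operatorname{Tr}B-|u|^2-\langle\theta,D_j\theta\rangle,\\
K_{j+1}&=Q^{\otimes3}K_j+\Gamma-3\operatorname{sym}(B\otimes u)+2u^{\otimes3}.
\end{aligned}$$

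*Proof.* Wick powers are centered and $Q$ is $\mathcal F_j^+$-measurable, which gives the first claim. Given $\mathcal F_{j+1}$, the first three moments of $QW$ are
$$u,\qquad QA_jQ+B,\qquad Q^{\otimes3}K_j+\Gamma+3\operatorname{sym}(QA_jQ\otimes u).$$
Centering gives the formulas. ∎

### 3.2 Bounding the Hellinger distance

We need a chain rule that allows stopping. Inequalities of this kind are known (see Jayram [9]), and we include a proof.

**Lemma 14.** *Let $(y_1,\dots,y_k)$ have density $\pi$. Let $h_j$ be the Hellinger distance between $\gamma_1$ and the law of $y_{j+1}$ given $y_1,\dots,y_j$. For every stopping time $J\in\{0,\dots,k\}$ of this sequence,*
$$d_H(\pi,\gamma_k)^2\lesssim\mathbb P(J<k)+\mathbb E\sum_{j<J}h_j^2 .$$

*Proof.* Call the right side $\varepsilon$. Let $J'$ be the minimum of $J$ and the first $j$ with $\sum_{i\le j}h_i^2>1$. Then $R=\sum_{j<J'}h_j^2\le1$, and $\mathbb P(J'<k)\le\varepsilon$ by Markov's inequality.

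Let $\pi'$ be the law obtained by replacing the coordinates after $J'$ by independent Gaussians. Then $d_H(\pi,\pi')^2\le2\varepsilon$ and $\int R\pi'=\mathbb ER\le\varepsilon$.

Set $a=\prod_{j<J'}(1-h_j^2/2)$. Since $a\ge1-R/2$, we have $1/a-1\le R$. Integrating the coordinates from last to first gives $\int\sqrt{\pi'\gamma_k}/a=1$. So $h=d_H(\pi',\gamma_k)$ satisfies
$$\frac{h^2}2=\int\sqrt{\pi'\gamma_k}\Big(\frac1a-1\Big)\le\int R\sqrt{\pi'\gamma_k}\le\int R\pi'+h\Big(\int R^2\pi'\Big)^{1/2}\le\varepsilon+h\sqrt\varepsilon .$$
Hence $h^2\le8\varepsilon$, and the triangle inequality finishes the proof. ∎

### 3.3 From increments to the potential

**Lemma 15.** *Let $S_0,\dots,S_k$ be random vectors in a Euclidean space with $S_{j+1}=\xi_j+\eta_j+\zeta_j$. Suppose that*
$$|\xi_j|\le|S_j|,\qquad\mathbb E[\eta_j\mid\xi_j]=0,\qquad\|\eta_j\|_6\lesssim1+\frac{\|S_j\|_6}{\sqrt k},\qquad\|\zeta_j\|_6\lesssim\frac{\|S_j\|_6}k .$$
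*Then $\|S_j\|_6^2\lesssim\|S_0\|_6^2+k$ for all $j\le k$.*

*Proof.* Taylor's formula gives
$$|\xi+\eta|^6\le|\xi|^6+6|\xi|^4\langle\xi,\eta\rangle+C\big(|\xi|^4|\eta|^2+|\eta|^6\big).$$
Taking expectations and using Hölder's inequality yields $\|\xi_j+\eta_j\|_6^2\le\|\xi_j\|_6^2+C\|\eta_j\|_6^2$. Therefore $\|S_{j+1}\|_6^2\le(1+C/k)\|S_j\|_6^2+C$. Iterate at most $k$ times. ∎

## 4 From Third Moments to Generalized CLT

This section proves the upper bound in Theorem 4. Since $d_H^2\le2$, we may assume that $n$ exceeds a universal constant and that $k\le n^{3/4}$.

### 4.1 Tensor inequalities

Sections 4.1 and 4.2 and both appendices concern a single step of the process, in the following setting.

**Setting.** Let $n/2\le d\le n$. The vector $W$ is centered and log-concave in $\mathbb R^d$, with covariance $A=I+D$, where $|D|\le n^{1/3}$. The vector $X$ is isotropic log-concave in $\mathbb R^d$ and independent of $W$. We write
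$$L=1+|D|,\qquad\kappa_m=\kappa_m(W),\qquad b(m,l)=n^{-m/2}\big\|\kappa_{m+l}[X^m]\big\|_2 .$$

The next lemma is proved in Appendix A.

**Lemma 16.** *In this setting:*

1. *For all $m\ge1$, $0\le l\le3$ and scalar $F$,*
$$b(m,l)\le(Cm)^{2m}n^{1/2-m/4},\qquad\big\|\big(\mathbb EF(W)W^{[m]}\big)[X^m]\big\|_2\le(Cm)^{2m}n^{m/4}\|F(W)\|_2 .$$
2. *We have $|\kappa_3|\lesssim\sqrt n$, $|\kappa_3[I]|\lesssim L\sqrt n$ and $\operatorname{Var}|W|^2\lesssim n$.*
3. *For each fixed $m$ in the indicated range,*
$$\begin{aligned}
&b(3,0)\lesssim\frac{|\langle\kappa_3,\kappa_3(X)\rangle|}{n^{3/2}}+\frac Ln,&\qquad&b(m,0)\lesssim\frac1n\quad(m\ge4),\\
&b(1,2)=\frac{|\kappa_3|}{\sqrt n},&&b(m,1)+b(m,2)\lesssim\frac L{\sqrt n}\quad(m\ge2),\\
&b(m,3)\lesssim1+\frac{L^2}{\sqrt n}\quad(m\ge1).
\end{aligned}$$

### 4.2 Increments of the process

Put
$$\theta=\frac X{|X|},\qquad Q=I-\theta\theta^T,\qquad\rho^2=\langle X,AX\rangle,\qquad Z=\frac{\langle X,W\rangle}\rho .$$
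For fixed $X$, the variable $Z$ is isotropic and log-concave. Its cumulants and Wick powers are always taken with $X$ fixed, and $\mathbb E_W$ denotes the corresponding expectation. For a function $F$ of $W$, define
$$\lambda_m(F)=\mathbb E_W\big[FZ^{[m]}\big]=\frac{d^m}{ds^m}\Big|_{s=0}\frac{\mathbb E_WFe^{sZ}}{\mathbb E_We^{sZ}} .$$

The following lemma reduces one step to finitely many of these coefficients. Its proof is in Appendix B.

**Lemma 17.** *Let $M=3000$. There is a set $\mathcal G\subset\mathbb R^d$ with $\mathbb P(X\notin\mathcal G)\le n^{-3}$ such that the following hold for each fixed $X\in\mathcal G$.*

1. *Both $|X|^2$ and $\rho^2$ lie in $[n/4,4n]$.*
2. *We have $d_H(Z,\gamma_1)\lesssim\sum_{m=3}^M|\kappa_m(Z)|+1/n$.*
3. *Every polynomial $F$ of degree at most $3$ in $W$, with values in a Euclidean space, satisfies*
$$\big\|\mathbb E_W[F\mid Z]\big\|_{18}\lesssim\sum_{m=0}^{M^2}|\lambda_m(F)|+n^{-2}\|F\|_2 .$$

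Let $u,B,\Gamma$ denote $\mathbb E_W[Q^{\otimes l}W^{[l]}\mid Z]$ for $l=1,2,3$, as in Lemma 13. Write $\|F\|_*=\|\mathbf 1_{\mathcal G}(X)F\|_{18}$, with expectation over both $X$ and $W$.

**Lemma 18.** *We have*
$$\|u\|_*\lesssim\frac L{\sqrt n},\qquad\|B\|_*\lesssim\frac{|\kappa_3|+L}{\sqrt n},\qquad\|\Gamma\|_*\lesssim1+\frac{L^2}{\sqrt n},$$
$$\|\operatorname{Tr}B\|_*\lesssim L,\qquad\|\langle\theta,D\theta\rangle\|_*\lesssim\frac{|\operatorname{Tr}D|+|D|}n .$$
*Moreover, fix $\mu\in\mathbb R^d$, and let $h$ be the Hellinger distance between $\gamma_1$ and the law of $\langle\theta,\mu+W\rangle$ given $X$. Then*
$$\mathbb E\big[\mathbf 1_{\mathcal G}h^2\big]\lesssim\frac{\langle\kappa_3,\kappa_3(X)\rangle^2}{n^3}+\frac{|\mu|^2}n+\frac{L^2+(\operatorname{Tr}D)^2}{n^2}.\tag{4.1}$$

*Proof.* Tilting the law of $W$ by $e^{sZ}$ changes its $l$-th cumulant by
$$\delta_l(s)=\sum_{m\ge1}\frac{\kappa_{m+l}[X^m]}{\rho^m}\frac{s^m}{m!}.$$
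The tilted expectations of $W^{[1]},W^{[2]},W^{[3]}$ are therefore
$$\delta_1,\qquad\delta_2+\delta_1^{\otimes2},\qquad\delta_3+3\operatorname{sym}(\delta_2\otimes\delta_1)+\delta_1^{\otimes3}.\tag{4.2}$$
By Theorem 8, the $m$-th coefficient of $\delta_l$, restricted to $\mathcal G$, has $L^r$ norm $O(b(m,l))$ for fixed $m,r$. The first coefficient of $Q\delta_1$ is $QAX/\rho=QDX/\rho$, and $\|DX\|_2=|D|$. By Lemma 16, each fixed coefficient of $Q\delta_1$, $\delta_2$ and $\delta_3$ thus has $L^r$ norm on $\mathcal G$ at most a constant times
$$\frac L{\sqrt n},\qquad\frac{|\kappa_3|+L}{\sqrt n},\qquad1+\frac{L^2}{\sqrt n},$$
respectively. The first two quantities are $O(1)$.

Apply $Q$ to every index in (4.2) and use Hölder's inequality. The same three bounds follow for $\lambda_m(Q^{\otimes l}W^{[l]})$, $l=1,2,3$. Since $\|W^{[l]}\|_2\lesssim n^{3/2}$, Lemma 17(3) gives the bounds on $u,B,\Gamma$.

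Next let $F=|W|^2-\operatorname{Tr}A$ and $\sigma^2=\langle\theta,A\theta\rangle$. On $\mathcal G$ we have $\sigma^2\in[1/16,16]$, and
$$\operatorname{Tr}B=\mathbb E_W[F\mid Z]-\sigma^2(Z^2-1).$$
Here $\lambda_0(F)=0$, and $\lambda_1(F)=\langle\kappa_3[I],X\rangle/\rho$ has norm $O(L)$. For fixed $m\ge2$, Lemma 16(1) gives $\|\lambda_m(F)\|_*\lesssim n^{1/2-m/4}\le1$. Lemma 17(3) now bounds $\operatorname{Tr}B$.

The bound on $\langle\theta,D\theta\rangle$ follows from $\operatorname{Var}\langle X,DX\rangle\lesssim|D|^2$ and Theorem 8.

Finally, $\langle\theta,\mu+W\rangle=\langle\theta,\mu\rangle+\sigma Z$ and $\sigma^2-1=\langle\theta,D\theta\rangle$. Comparing with $\mathcal N(\langle\theta,\mu\rangle,\sigma^2)$ gives, on $\mathcal G$,
$$h\lesssim d_H(Z,\gamma_1)+|\langle\theta,\mu\rangle|+|\langle\theta,D\theta\rangle| .$$
Since $\kappa_m(Z)=\kappa_m[X^m]/\rho^m$, Lemma 17(2) and the bounds on $b(m,0)$ give (4.1). ∎

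### 4.3 Bounding the Potential

We return to the process. Jiang, Lee and Vempala [10] measure the distance of the covariance from the identity, so that their potential starts at zero. We adopt this idea, and also track the mean, the trace and the third cumulant. Define
$$S_j=\Big(K_j,\ \sqrt{\tfrac nk}\,D_j,\ \tfrac nk\,\mu_j,\ \tfrac{\sqrt n}k\operatorname{Tr}D_j,\ \sqrt{\tfrac nk}\Big),\qquad\Phi_j=|S_j|^2,$$
and put
$$\Lambda=\tau(q,q)+k+\frac nk\lesssim n,\qquad r_0=\min\Big\{n^{1/3},\frac nk\Big\}.$$

Suppose that $|D_j|\le r_0$. Given $\mathcal F_j$, the vectors $W=Q_jY-\mu_j$ and $X=Q_jX_{j+1}$ are then in the setting of Section 4.1, with $d=n-j$. Let $\mathcal G_j$ be the set from Lemma 17. It is defined by explicit inequalities and depends measurably on the past.

Let $J$ be the first $j<k$ at which either $|D_j|>r_0$ or $Q_jX_{j+1}\notin\mathcal G_j$. Set $J=k$ if there is no such $j$. With $\mathcal E_j=\{J\ge j,\ |D_j|\le r_0\}\in\mathcal F_j$, we have
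$$\{J>j\}=\mathcal E_j\cap\{Q_jX_{j+1}\in\mathcal G_j\}\in\mathcal F_j^+\qquad(j<k).$$

**Lemma 19.** *For all $j\le k$, we have $\|\Phi_{j\wedge J}\|_3\lesssim\Lambda$.*

*Proof.* By Lemma 13, $S_{j+1}=\xi+\eta+\zeta$. Here $\xi$ is obtained by applying $Q_{j+1}$ to every tensor index of $S_j$, so $|\xi|\le|S_j|$. The other two terms are
$$\begin{aligned}
\eta&=\Big(\Gamma,\ \sqrt{\tfrac nk}\,B,\ \tfrac nk\,u,\ \tfrac{\sqrt n}k\operatorname{Tr}B,\ 0\Big),\\
\zeta&=\Big(2u^{\otimes3}-3\operatorname{sym}(B\otimes u),\ -\sqrt{\tfrac nk}\,u^{\otimes2},\ 0,\ -\tfrac{\sqrt n}k\big(|u|^2+\langle\theta,D_j\theta\rangle\big),\ 0\Big).
\end{aligned}$$
The vector $\xi$ is $\mathcal F_j^+$-measurable, and $\mathbb E[\eta\mid\mathcal F_j^+]=0$.

Condition on $\mathcal F_j$ and work on $\mathcal E_j$. With $s=|S_j|$ and $L=1+|D_j|$, we have
$$|K_j|\le s,\qquad L\lesssim\sqrt{k/n}\,s,\qquad L\lesssim n/k,\qquad L\lesssim\sqrt n .$$
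Lemma 18 and Hölder's inequality give the conditional bounds
$$\|\mathbf 1_{\mathcal G_j}\eta\|_6\lesssim1+\frac{L^2}{\sqrt n}+\frac{|K_j|+L}{\sqrt k}+\frac{\sqrt n\,L}k\lesssim1+\frac s{\sqrt k}$$
and
$$\|\mathbf 1_{\mathcal G_j}\zeta\|_6\lesssim\frac{L^3}{n^{3/2}}+\frac{(|K_j|+L)L}n+\sqrt{\frac nk}\frac{L^2}n+\frac{|\operatorname{Tr}D_j|+|D_j|}{k\sqrt n}\lesssim\frac{sL}n\lesssim\frac sk .$$

For the stopped process $S_{j\wedge J}$, use this decomposition on $\{J>j\}$. On $\{J\le j\}$, take $\xi=S_J$ and $\eta=\zeta=0$. Integrating the conditional bounds verifies the hypotheses of Lemma 15. Since $\Phi_0=\tau(q,q)+n/k$, the claim follows. ∎

### 4.4 Proof of Theorem 4

Given $X_1,\dots,X_k$, the time $J$ is a stopping time for $y_1,\dots,y_k$. Lemma 14 gives
$$\mathbb E\,d_H(q_E,\gamma_E)^2\lesssim\mathbb P(J<k)+\sum_{j<k}\mathbb E\big[\mathbf 1_{J>j}h_j^2\big].\tag{4.3}$$

We first bound the probability of stopping. Lemma 19 gives $\|D_J\|_6^2\lesssim k\Lambda/n$. Apply Markov's inequality to each of the two thresholds in $r_0$, and use $\Lambda\lesssim n$:
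$$\mathbb P(J<k)\le\frac k{n^3}+\frac{\mathbb E|D_J|^6}{n^2}+\frac{k^2}{n^2}\mathbb E|D_J|^2\lesssim\frac{k^3\Lambda}{n^3}.\tag{4.4}$$

Next let $T_j=Q_j^{\otimes3}\kappa_3(p)$, the conditional third cumulant of $Q_jX_{j+1}$. By (4.1) and the definition of $\Phi_j$,
$$\mathbb E\big[\mathbf 1_{J>j}h_j^2\big]\lesssim n^{-3}\,\mathbb E\big[\mathbf 1_{\mathcal E_j}\big(\langle K_j,T_j\rangle^2+k^2\Phi_j\big)\big].\tag{4.5}$$

It remains to compare $\langle K_j,T_j\rangle$ with $\tau(p,q)$. For $\kappa=\kappa_3(p)$ or $\kappa_3(q)$, Lemma 10 gives
$$|\kappa-Q_j^{\otimes3}\kappa|^2\le3\sum_{i\le j}|\kappa[\theta_i]|^2\lesssim k .$$
Since $Q_j^{\otimes3}$ is an orthogonal projection, it follows that $\langle T_j,\kappa_3(q)\rangle=\tau(p,q)+O(k)$. Consider
$$R_j=\langle T_j,\,Y^{\otimes3}-3I\otimes Y\rangle=\langle T_j,Y^{[3]}\rangle+\langle T_j,\kappa_3(q)\rangle .$$
The tensor $T_j$ is independent of $Y$, and $|T_j|^2\lesssim n$. So Lemma 10 gives $\mathbb ER_j^2\lesssim\tau(p,q)^2+k^2+n$. On the other hand, substituting $Q_jY=\mu_j+W$ gives
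$$\mathbb E[R_j\mid\mathcal F_j]=\langle K_j,T_j\rangle+3\langle T_j[\mu_j],D_j\rangle+T_j[\mu_j^3].$$
Lemma 10 also gives $|T_j[\mu_j]|\lesssim|\mu_j|$. On $\mathcal E_j$ we have $|D_j|^2|\mu_j|^2\le\Phi_j$ and $|\mu_j|^6\le(k/n)^6\Phi_j^3$. By Jensen's inequality and Lemma 19,
$$\mathbb E\big[\mathbf 1_{\mathcal E_j}\langle K_j,T_j\rangle^2\big]\lesssim\tau(p,q)^2+k^2+n+\Lambda+\frac{k^6\Lambda^3}{n^6}\lesssim\tau(p,q)^2+k^2\Lambda .$$

Combining this with (4.3)–(4.5), we obtain
$$\mathbb E\,d_H(q_E,\gamma_E)^2\lesssim\frac{k\,\tau(p,q)^2+k^3\Lambda}{n^3}=\frac{k\,\tau(p,q)^2+k^3\tau(q,q)}{n^3}+\frac{k^2}{n^2}+\frac{k^4}{n^3}.$$
For $k\ge3$ we have $k^3\lesssim k(k-1)(k-2)$. For $k\le2$ the term $k^3\tau(q,q)/n^3$ is $O(n^{-2})$. This proves the theorem. ∎

## 5 Optimal Rates

**Proof of Corollary 5.** The upper bound in part 1 follows from $|\tau|\lesssim n$. For a product of centered exponentials, $\kappa_3=2\sum_ie_i^{\otimes3}$, so $\tau(q,q)=4n$. With $p=q$ this gives $\Delta\gtrsim k/n+k^3/n^2$.

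If $q$ is even, then $\Delta=0$, which gives the upper bound in part 2. For the cube, $\kappa_4=-\frac65\sum_ie_i^{\otimes4}$. Let $P$ be the orthogonal projection onto any $k$-dimensional subspace $E$. Since $\sum_{i,j}P_{ij}^2=\sum_iP_{ii}=k$, convexity gives
$$|\kappa_4(q_E)|^2=\frac{36}{25}\sum_{i,j}P_{ij}^4\ge\max\Big\{\frac{k^2}{n^2},\frac{k^4}{n^3}\Big\}.$$
Lemma 12 gives the matching lower bound.

In part 3, the terms $k\tau(p,q)^2/n^3$, $k^2/n^2$ and $k^4/n^3$ all tend to zero. Replacing $k(k-1)(k-2)$ by $k^3$ changes $\Delta$ by $O(k^2/n^2)$. The claim follows from Theorem 4 and $\frac12d_H^2\le d_{\rm TV}\le d_H$. ∎

### 5.1 Connection to the Original Conjecture

**Proof of Corollary 6.** Let $S=\langle X,Y\rangle$. The lower bound is essentially the coupling argument of [10]. Under an optimal coupling,
$$|\tau(p,q)|=|\mathbb E(S^3-G^3)|\le\|S-G\|_2\,\|S^2+SG+G^2\|_2\lesssim n\,W_2(S,G).$$

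For the upper bound, let $g\sim\gamma_1$ be independent of $X$, and put $\delta_0=|X|^2/n-1$. Lemma 10 and Theorem 8 give
$$\mathbb E\delta_0=0,\qquad\mathbb E\delta_0^2\lesssim1/n,\qquad\mathbb P(|\delta_0|>1/2)\le Ce^{-cn^{1/4}}.$$
For $E=\operatorname{span}X$ we have $W_2(q_E,\gamma_E)\le2$. Coupling conditionally on $X$ and using Theorem 4 with $k=1$, we get
$$W_2(S,|X|g)^2\le\mathbb E\big[|X|^2W_2(q_E,\gamma_E)^2\big]\lesssim\frac{\tau(p,q)^2}{n^2}+\frac1n .$$

Let $\delta=\delta_0\mathbf 1_{|\delta_0|\le1/2}$, let $\delta'$ be an independent copy of $\delta$, and let $\pi$ be the law of $\sqrt{1+\delta}\,g$. The tail bound gives $|\mathbb E\delta|\lesssim1/n$ and $W_2(|X|g/\sqrt n,\pi)\lesssim1/n$. A Gaussian integral gives
$$\chi^2(\pi|\gamma_1)=\mathbb E(1-\delta\delta')^{-1/2}-1\le\tfrac12(\mathbb E\delta)^2+C(\mathbb E\delta^2)^2\lesssim n^{-2}.$$
By (2.1) and scaling, $W_2(|X|g,G)\lesssim n^{-1/2}$. The triangle inequality completes the proof. ∎

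## Appendix A. Missing Proofs in Section 4.1

**Proof of Lemma 16.** Write $W=A^{1/2}U$ with $U$ isotropic, and let $V=A^{1/2}X$. Since $|D|^3\le n$, we have
$$\|A\|_{\rm op}\le L,\qquad\operatorname{Tr}A^l\lesssim n\quad(0\le l\le3),\qquad\operatorname{Tr}A^4\lesssim n+L^4,\qquad\operatorname{Tr}A^5\lesssim n^2 .$$

*Part 1.* Let $V'$ be an independent copy of $V$. Then $\mathbb E\langle V,V'\rangle^2=\operatorname{Tr}A^2\lesssim n$, so Theorem 8 gives
$$|\mathbb EV^{\otimes m}|=\big(\mathbb E\langle V,V'\rangle^m\big)^{1/2}\le(Cm)^mn^{m/4}.$$
Let $a_m$ be the best constant in $\|T[V^m]\|_2\le a_m|T|$ for symmetric $T$ of order $m$. By summing squares, the same constant works when $T$ has further free indices. The Poincaré constant of $V$ is $O(L)=O(\sqrt n)$, so
$$a_m\le(Cm)^mn^{m/4}+Cm\,n^{1/4}a_{m-1},\qquad a_0=1 .$$
By induction, $a_m\le(2Cm)^mn^{m/4}$.

Now $\kappa_{m+l}[X^m]=T_{m,l}[V^m]$, where $T_{m,l}$ is $\kappa_{m+l}(U)$ with $A^{1/2}$ applied to its $l$ free indices. For $l\le3$, Lemma 10 gives $|T_{m,l}|\le(Cm)^m\sqrt n$. This proves the first bound. The second follows in the same way from Lemma 10(1).

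*Part 2.* Let $F=|W|^2-\operatorname{Tr}A=\langle A,U^{[2]}\rangle$. Lemma 10 gives $\|F\|_2\lesssim\sqrt n$ and $|\kappa_3|^2\lesssim\operatorname{Tr}A^3\lesssim n$. We also have
$$\kappa_3[I]=A^{1/2}\,\mathbb EFU,\qquad\kappa_4[I]=A^{1/2}\big(\mathbb EFU^{[2]}\big)A^{1/2}-2A^2 .$$
By Lemma 10(1), both have norm $O(L\sqrt n)$.

*Part 3.* Part 1 already covers $b(m,0)$ for $m\ge6$, both $b(m,1)$ and $b(m,2)$ for $m\ge4$, and $b(m,3)$ for $m\ge2$. The remaining cases involve only $\kappa_3,\kappa_4,\kappa_5$. Isotropy gives $\|\kappa_i[X]\|_2=|\kappa_i|$, and Theorem 2 for $X$ gives
$$\|\kappa_i[X^m]\|_2\lesssim\big|\kappa_i[\mathbb EX^{\otimes m}]\big|+\|\kappa_i[X^{m-1}]\|_2 .\tag{A.1}$$
For $i=4,5$ we will also use
$$\big|\kappa_i[\mathbb EX^{\otimes3}]\big|\le|T_{3,i-3}|\,|\kappa_3(V)|\lesssim n .\tag{A.2}$$

For $\kappa_3$, part 2 and (A.1) give
$$\|\kappa_3[X^2]\|_2\lesssim L\sqrt n,\qquad\|\kappa_3[X^3]\|_2\lesssim|\langle\kappa_3,\kappa_3(X)\rangle|+L\sqrt n .$$
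This settles $b(1,2)$, $b(2,1)$ and $b(3,0)$.

For $\kappa_4$, Lemma 10 gives $|\kappa_4|\lesssim\sqrt n+L^2\lesssim L\sqrt n$. By (A.1) and (A.2), we get $\|\kappa_4[X^2]\|_2\lesssim L\sqrt n$ and then $\|\kappa_4[X^3]\|_2\lesssim n$. Moreover,
$$\kappa_4[\mathbb EX^{\otimes4}]=\big\langle(A^{1/4})^{\otimes4}\kappa_4(U),(A^{1/4})^{\otimes4}\kappa_4(X)\big\rangle+3\big(\operatorname{Var}|W|^2-2\operatorname{Tr}A^2\big).$$
This is $O(n)$ by Lemma 10(3), so $\|\kappa_4[X^4]\|_2\lesssim n$. This settles $b(1,3)$, $b(2,2)$, $b(3,1)$ and $b(4,0)$.

For $\kappa_5$, part 1 gives $\|\kappa_5[X^2]\|_2\lesssim n$ and $\|\kappa_5[X^4]\|_2\lesssim n^{3/2}$. By (A.1) and (A.2), $\|\kappa_5[X^3]\|_2\lesssim n$. Finally,
$$\big|\kappa_5[\mathbb EX^{\otimes5}]\big|\le|\kappa_5(U)|\big(|\kappa_5(V)|+10|A|\,|\kappa_3(V)|\big)\lesssim n^{3/2},$$
so $\|\kappa_5[X^5]\|_2\lesssim n^{3/2}$. This settles $b(3,2)$ and $b(5,0)$. ∎

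## Appendix B. Missing Proofs in Section 4.2

We first control high frequencies. Passing to a high power of a characteristic function is in the spirit of Halász's method [8]. It is useful here because the power belongs to another log-concave vector, to which the slicing theorem applies.

**Lemma 20.** *In the setting of Section 4.1, there is a universal $C_0\ge1$ such that every real $F$ with $\|F(W)\|_2=1$ satisfies*
$$\mathbb E_X\big|\mathbb E_WF(W)e^{i\omega\langle X,W\rangle}\big|^2\le\begin{cases}e^{-cn\omega^2},&|\omega|\le eC_0,\\(C_0/|\omega|)^{n/8},&|\omega|>eC_0 .\end{cases}$$

*Proof.* Write $\varphi$ for characteristic functions. We claim that every isotropic log-concave $\widetilde X$ in $\mathbb R^d$ satisfies
$$\mathbb E|\varphi_W(v\widetilde X)|^2\le(C_0/v)^{n/4}\qquad(v\ge1).\tag{B.1}$$

In an eigenbasis of $A$, write $x=(x',x'')$, where $x''$ collects the coordinates with eigenvalue below $1/2$. There are $s\le4n^{2/3}$ of these. By Theorem 9, the density of $\widetilde X$ and the marginal density of $W$ in the $x'$ coordinates are both at most $C^n$.

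For fixed $x''$, the function $x'\mapsto\varphi_W(x',x'')$ is the Fourier transform of a function dominated in modulus by this marginal density. Plancherel's theorem gives $\int|\varphi_W(vx)|^2\,dx'\le C^nv^{s-d}$. Splitting according to whether $\|x''\|_\infty\le nv$, we get
$$\mathbb E|\varphi_W(v\widetilde X)|^2\le C^n(2nv)^sv^{s-d}+ne^{1-nv}.$$
For large $n$ we have $(2n)^s\le C^n$ and $d-2s\ge n/4$. This proves (B.1).

Let $\widetilde W$ be an independent copy of $W$. For every integer $l\ge1$, the left side of the lemma equals
$$\mathbb E\big[F(W)F(\widetilde W)\,\varphi_X(\omega(W-\widetilde W))\big]\le\big\|\varphi_X(\omega(W-\widetilde W))\big\|_{2l}.$$
Let $\widetilde X$ be the alternating sum of $2l$ independent copies of $X$, divided by $\sqrt{2l}$. It is isotropic and log-concave, and Fubini's theorem gives
$$\mathbb E\big|\varphi_X(\omega(W-\widetilde W))\big|^{2l}=\mathbb E\big|\varphi_W(\omega\sqrt{2l}\,\widetilde X)\big|^2 .$$
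For $\omega\ne0$, take $l=\lceil(eC_0/\omega)^2\rceil$ and apply (B.1). ∎

**Proof of Lemma 17.** Let $F_0=1,F_1,\dots$ be the orthonormal basis obtained by Gram–Schmidt from the monomials of degree at most $3$ in $W$. It has at most $(n+1)^3$ elements. Put $N=\lceil\log^3n\rceil$. Let $\mathcal G$ be the set of $X$ for which the following hold for all $\alpha$:

- (i) $|X|^2,\rho^2\in[n/4,4n]$;
- (ii) $|\kappa_m(Z)|\le n^{-m/8}$ for $3\le m\le2N$, and $|\lambda_m(F_\alpha)|\le n^{-m/8}$ for $1\le m\le2N$;
- (iii) $\int_{|t|\ge\log n}|\mathbb E_WF_\alpha e^{itZ}|^2\,dt\le n^{-M}$.

*Step 1: the probability of $\mathcal G$.* The quadratic forms $|X|^2$ and $\rho^2$ have means $d+O(n^{5/6})$ and variances $O(n)$. By Theorem 8, (i) fails with probability at most $Ce^{-cn^{1/4}}$.

The quantities $\rho^m\kappa_m(Z)$ for $m\ge3$, and $\rho^m\lambda_m(F_\alpha)$ for $m\ge1$, are polynomials of degree $m$ in $X$. By Lemma 16, their $L^2$ norms are at most $(Cm)^{2m}n^{m/2-m/6}$. For the cumulants of orders $3,4,5$ this uses part 3 of that lemma, and otherwise part 1. Apply Theorem 8 with $t=n^{1/30}$. On (i), each inequality in (ii) fails with probability at most $Ce^{-cn^{1/30}}$.

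On (i), the integral in (iii) is at most
$$2\sqrt n\int_{|\omega|\ge(\log n)/(2\sqrt n)}\big|\mathbb E_WF_\alpha e^{i\omega\langle X,W\rangle}\big|^2\,d\omega .$$
By Lemma 20, its expectation is at most $Ce^{-c\log^2n}$. Markov's inequality and a union bound give $\mathbb P(X\notin\mathcal G)\le n^{-3}$ for large $n$.

From now on $X\in\mathcal G$ is fixed. Part 1 of the lemma is (i).

*Step 2: a finite Hermite expansion.* Let $f$ be the density of $Z$, let $\gamma$ be the standard Gaussian density, and let $H_m$ be the monic Hermite polynomials. Put
$$g_\alpha(z)=f(z)\,\mathbb E[F_\alpha\mid Z=z],\qquad c_{\alpha,m}=\mathbb EF_\alpha H_m(Z),\qquad P_\alpha=\sum_{m\le M}\frac{c_{\alpha,m}}{m!}H_m .$$
We will show that
$$\int|g_\alpha-\gamma P_\alpha|\lesssim n^{-300}.\tag{B.2}$$

The generating function of the coefficients is
$$\sum_mc_{\alpha,m}\frac{s^m}{m!}=\Big(\sum_m\lambda_m(F_\alpha)\frac{s^m}{m!}\Big)\exp\Big(\sum_{m\ge3}\kappa_m(Z)\frac{s^m}{m!}\Big).\tag{B.3}$$
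Expanding over set partitions, $c_{\alpha,m}$ is a sum of at most $(m+1)^m$ products. For $m\le2N$, each product is at most $n^{-m/8}$ in modulus, by (ii). Hence $|c_{\alpha,m}|\le n^{-m/9}$ for $m\le2N$. In particular,
$$\mathbb EZ^{2N}=\sum_{m\le2N}\binom{2N}m c_{0,m}\int z^{2N-m}\gamma\le(8N)^N .$$

The function $g_\alpha^*=\gamma\sum_{m<N}c_{\alpha,m}H_m/m!$ has the same moments of order less than $N$ as $g_\alpha$. By Cauchy–Schwarz, both $\int|z|^N|g_\alpha|$ and $\int|z|^N|g^*_\alpha|$ are at most $2(8N)^{N/2}$. Taylor's formula then bounds the difference of the Fourier transforms:
$$|\widehat{g_\alpha}(t)-\widehat{g^*_\alpha}(t)|\le\frac{4(8N)^{N/2}|t|^N}{N!}\le e^{-N}\qquad(|t|\le\log n).$$

Orthogonality of the $H_m$ gives $\|g_\alpha^*-\gamma P_\alpha\|_{L^2(\mathbb R)}\lesssim n^{-M/9}$. For $|t|\ge\log n$, we use (iii) and the bound $|\widehat{\gamma P_\alpha}(t)|\le e^{|t|-t^2/2}$. By Plancherel's theorem,
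$$\|g_\alpha-\gamma P_\alpha\|_{L^2(\mathbb R)}\lesssim n^{-M/9}.$$
On $[-n,n]$, Cauchy–Schwarz gives an $L^1$ error of $O(n^{1/2-M/9})$. Outside this interval, $\int|g_\alpha|\le\mathbb P(|Z|>n)^{1/2}$ and $\int\gamma|P_\alpha|$ are exponentially small. This proves (B.2).

*Step 3: the Hellinger distance.* We have $g_0=f$. Comparing both $f$ and $\gamma$ with $\gamma\max\{P_0,0\}$ gives
$$d_H(f,\gamma)^2\le2\int|f-\gamma P_0|+2\int(P_0-1)^2\gamma .$$
By (B.3) and (ii), $c_{0,1}=c_{0,2}=0$, and $|c_{0,m}|\lesssim\sum_{i=3}^M|\kappa_i(Z)|$ for $3\le m\le M$. This proves part 2.

*Step 4: conditional expectations.* The coefficients of $1-P_0$ are $O(n^{-1/3})$. Let
$$R_\alpha=P_\alpha\sum_{i=0}^{M-1}(1-P_0)^i,$$
a polynomial of degree at most $M^2$ with bounded coefficients. Then
$$g_\alpha-fR_\alpha=(g_\alpha-\gamma P_\alpha)+\gamma P_\alpha(1-P_0)^M+(\gamma P_0-f)R_\alpha .$$
The first two terms have $L^1$ norms $O(n^{-300})$. The third has $L^1$ norm $O(n^{-150})$, by Cauchy–Schwarz, (B.2) and the bounded moments of $f$ and $\gamma$.

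Thus $e_\alpha=\mathbb E[F_\alpha\mid Z]-R_\alpha(Z)$ satisfies $\|e_\alpha\|_1\lesssim n^{-150}$. Theorem 8 gives $\|e_\alpha\|_{35}\lesssim1$. Since $\mathbb E|e_\alpha|^{18}\le(\mathbb E|e_\alpha|\,\mathbb E|e_\alpha|^{35})^{1/2}$, we get $\|e_\alpha\|_{18}\lesssim n^{-4}$.

A vector-valued polynomial of degree at most $3$ can be written as $F=\sum v_\alpha F_\alpha$, with $\sum|v_\alpha|\le(n+1)^{3/2}\|F\|_2$. Hence
$$\mathbb E[F\mid Z]=R(Z)+e,\qquad\deg R\le M^2,\qquad\|e\|_{18}\lesssim n^{-2}\|F\|_2 .$$

Write $R(Z)=\sum_{m\le M^2}w_mZ^{[m]}$. The $Z^{[m]}$ are monic polynomials in $Z$ with bounded coefficients, and $f\ge c$ on $[-c,c]$. Therefore $|w_m|\lesssim\|R(Z)\|_2$. From $\|R(Z)\|_2^2=\sum_m\langle w_m,\mathbb ER(Z)Z^{[m]}\rangle$ and Theorem 8, we conclude that
$$\|R(Z)\|_{18}\lesssim\|R(Z)\|_2\lesssim\sum_{m\le M^2}\big|\mathbb ER(Z)Z^{[m]}\big|\lesssim\sum_{m\le M^2}|\lambda_m(F)|+\|e\|_2 .$$
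This proves part 3. ∎
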